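# What does gradient equilibrium cost in regret?

Claude

*Autonomous unpublished manuscript*

Lee et al. (2026) proved that algorithms for gradient equilibrium (GEQ) and for regret minimization (RM) can simulate one another. Their reductions change the losses, so they do not say what it costs to have both guarantees on the *same* losses. We determine this cost for scalar predictions with contexts. GEQ error may be any seminorm $\Phi$ of the gradient sequence, and regret is measured against a base predictor with bounded gradients. The least regret at which $\Phi\le B$ can be enforced on every sequence is governed by

$$I(B)=\log\frac{1}{\mathbb P(\Phi(w)\le B)},\qquad w\text{ standard Gaussian noise.}$$

- **A black-box reduction (Theorem 9).** Take squared loss and adversarial contexts. Any GEQ algorithm with error $B$, whose total loss is within a constant factor of the base predictor's, can be converted into one with error $5B$ and regret $O(I(B))$. This is optimal up to logarithmic factors in error and regret, and an additive constant.
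- **A sharp formula (Theorem 10).** Take smooth, strongly convex losses and a known context sequence. Optimal regret then agrees with $I(B)$ up to a factor $1+\varepsilon$ and an additive $\varepsilon$. The error bound is relaxed by a factor $1+\varepsilon$, plus $O(\log T)$ times a sensitivity parameter of $\Phi$.
- **A composition theorem (Theorem 11).** In the second setting, and with similar relaxations, guarantees that are separately achievable with regrets $R_1,\dots,R_k$ are simultaneously achievable with regret $R_1+\dots+R_k$.

The horizon is known and the context set is finite. We make no claim of computational efficiency.

## 1 Preliminaries

### 1.1 Gradient equilibrium with regret

Fix $T\ge2$ and $\beta\ge1$. A problem consists of:

- a finite context set $\mathcal X$ and a nonempty set $\mathcal D\subseteq\mathcal X^T$ of admissible context sequences. The design is *known* if $\mathcal D$ has one element.
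- the class $\mathcal L_\beta$ of $1$-strongly convex, $\beta$-smooth losses $\ell:\mathbb R\to\mathbb R$ with $|\ell'(0)|\le1$. Up to additive constants, $\mathcal L_1$ consists of the squared losses $\frac12(\theta-y)^2$ with label $|y|\le1$.
- a seminorm $\Phi_x$ on $\mathbb R^T$ for each $x\in\mathcal D$. We drop the subscript when the design is known.

In round $t=1,\dots,T$:

1. the adversary reveals $x_t$, keeping $x_{1:t}$ a prefix of an element of $\mathcal D$;
2. the learner plays $\theta_t\in\mathbb R$;
3. the adversary picks $\ell_t\in\mathcal L_\beta$, and the learner sees $g_t=\ell_t'(\theta_t)$.

The *error* is $\Phi_x(g)$, where $g=g_{1:T}$. The *regret* is $\sum_t(\ell_t(\theta_t)-\ell_t(0))$. As in Angelopoulos et al. (2025), $\theta_t$ is a correction to a base prediction. If the base predictions come from an RM algorithm, its regret to any comparator simply adds to ours.

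Let $\mathsf R_\beta(B)\in[0,\infty]$ be the infimum of worst-case regret over deterministic algorithms whose error is always at most $B>0$. All strategies are Borel measurable. Note that $\mathsf R_1\le\mathsf R_\beta$.

Given features $\varphi(x_t)\in\mathbb R^d$, the usual GEQ error is $\Phi_x(g)=\|\sum_t\varphi(x_t)g_t\|_2$. Maxima over times, windows, overlapping groups or test functions also give seminorms. We define

$$\|g\|_x=\max_{c\in\mathcal X}\ \max_{t\le T}\Big|\sum_{i\le t:\,x_i=c}g_i\Big|,\qquad \kappa=\max_{x\in\mathcal D}\ \sup_{\|g\|_x\le1}\Phi_x(g),$$

and call $\kappa$ the *sensitivity*. For example, the largest cumulative bias over all times and over any family of subsets of $\mathcal X$ has $\kappa\le|\mathcal X|$.

By strong convexity, for $g=\ell'(\theta)$ and any $u\in\mathbb R$,

$$\ell(\theta)-\ell(0)\le\theta g-\tfrac12\theta^2=\theta(g-u)+\tfrac12u^2-\tfrac12(\theta-u)^2.\tag{1}$$

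### 1.2 GEQ oracles

Let $\rho\ge1$ and $B_0,R_0\ge0$. A *$(B_0,\rho,R_0)$-oracle* is an algorithm for squared loss that guarantees, for all $x\in\mathcal D$ and $y\in[-1,1]^T$,

$$\Phi_x(g)\le B_0,\qquad \|g\|_2^2\le\rho\|y\|_2^2+2R_0.$$

When $\rho>1$, an oracle may have linear regret.

Gradient descent with a constant step size is an example (compare Cesa-Bianchi et al., 1996). Suppose $\|\varphi\|_2\le1$, let $S_t=\sum_{i\le t}\varphi(x_i)g_i$, and play $\theta_t=-\frac12\langle\varphi(x_t),S_{t-1}\rangle$. Since $\theta_t=g_t+y_t$,

$$\|S_t\|_2^2-\|S_{t-1}\|_2^2\le-4\theta_tg_t+g_t^2\le2y_t^2-g_t^2 .$$

This is therefore a $(\sqrt{2T},2,0)$-oracle for the error $\max_t\|S_t\|_2$. With one-hot features, each coordinate of $S_t$ stays in $[-2,2]$. Hence every problem has a $(2\kappa,2,0)$-oracle.

### 1.3 The Gaussian exponent

Write $\gamma_\sigma$ for the law of independent $\mathcal N(0,\sigma^2)$ coordinates. A *policy* chooses each admissible context $x_t$ as a function of $w_{1:t-1}$. The *Gaussian exponent* is

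$$I(B)=\max_{\text{policies}}\ \log\frac1{\mathbb P(\Phi_{x(w)}(w)\le B)},\qquad w\sim\gamma_1 .$$

The maximum is attained, by backward induction. For a known design, $I$ is the ordinary small ball exponent of $\Phi$.

### 1.4 Earlier work

Angelopoulos et al. (2025) introduced GEQ and showed that it neither implies nor follows from no regret. Ding et al. (2025) bound both quantities for lazy gradient descent in quantile forecasting. Gui et al. (2026) and Liu (2026) study the statistical cost of enforcing coverage in online conformal prediction. These works treat particular error metrics.

For Brownian noise, the identity between relative entropy and least drift energy is classical (Föllmer, 1985; Boué and Dupuis, 1998), and it is the idea behind our formula. Lifshits and Setterqvist (2015) computed the least energy with which Markovian control keeps Brownian motion in an interval. Here time is discrete and the losses are adversarial, and both guarantees must hold on every sequence.

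We borrow multi-affine potentials from Cover (1965), comparison with Gaussian variance $\pi/2$ from McMahan and Orabona (2014), and hedging by root finding from Vovk et al. (2005). Zhang and Ramdas (2026) obtain sharp Gaussian tradeoffs in online linear optimization, where the learner cannot steer the gradients. Our two couplings are Skorokhod embeddings passed through a queue.

We use the following known results.

**Proposition 1.**

*(a) (Prékopa, 1973) Integrating out a variable preserves log-concavity.*

*(b) (Brascamp and Lieb, 1976) A law on $\mathbb R$ with a log-concave density relative to $\mathcal N(0,\sigma^2)$ has variance at most $\sigma^2$.*

*(c) (Talagrand, 1996) Let $w\sim\gamma_\sigma$ and $\mu\ll\gamma_\sigma$. There is $z\sim\mu$ with $\frac12\mathbb E\|z-w\|_2^2\le\sigma^2\mathrm{KL}(\mu\|\gamma_\sigma)$, where each $z_t$ is a function of $w_{1:t}$ that is nondecreasing in $w_t$.*

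*(d) (Royen, 2014) For a centered Gaussian measure $\gamma$ and closed symmetric convex sets $E,F$, we have $\gamma(E\cap F)\ge\gamma(E)\gamma(F)$.*

The triangular form in (c) follows from the one-dimensional inequality, applied to each conditional law, and the chain rule.

**Proposition 2.**

*(a) For Brownian motion with variance $\sigma^2$ per unit time, the exit time from $(-1,1)$ has mean $\sigma^{-2}$ and variance $\frac23\sigma^{-4}$.*

*(b) (Kingman, 1962) A random walk from $0$ whose i.i.d. steps have mean $-m<0$ and variance $v$ has expected supremum at most $v/(2m)$.*

## 2 Reductions

Both upper bounds pass through an easier game, in which the player may rescale the current round's noise as well as add a drift.

A *guide* is an online rule that outputs numbers $(p_t,q_t,c_t)$ after seeing $x_{1:t}$ and $s_{1:t-1}\in[-1,1]^{t-1}$. Its path is $v_t=p_t+(1+q_t)s_t$. It has *error $B$ and cost $J$* if, for all $x\in\mathcal D$ and $s\in[-1,1]^T$,

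$$\Phi_x(v)\le B,\qquad \frac12\sum_t(p_t^2+q_t^2)\le J+\sum_tc_ts_t.\tag{2}$$

We build guides by Gaussian conditioning. A learner can imitate the drift $p_t$ directly. It compensates for the rescaling $q_t$ in later rounds, and it cancels $c_ts_t$ against the first term on the right of (1).

### 2.1 Reducing low-regret GEQ to a GEQ oracle

**Lemma 1.** *Suppose $I(B)<\infty$, and let $\sigma=\sqrt{\pi/2}$. There is a guide with error $\sigma B$, cost $\sigma^2I(B)$, and $|q_t|\le1$.*

*Proof.* With $w\sim\mathcal N(0,\sigma^2)$, define

$$h_T(x,z)=\mathbf 1\{\Phi_x(z)\le\sigma B\},\qquad h_{t-1}(x_{1:t-1},z_{1:t-1})=\min_{x_t}\mathbb E\,h_t(x_{1:t},z_{1:t-1},w),$$

where the minimum is over admissible contexts. Then $h_0=e^{-I(B)}$. Each $h_t$ is log-concave in $z$, by Proposition 1(a) and because minima preserve log-concavity. Put $J_t=-\sigma^2\log h_t(x_{1:t},v_{1:t})$.

Suppose $J_{t-1}<\infty$ and $x_t$ has been revealed. The function $f=-\log h_t(x_{1:t},v_{1:t-1},\cdot)$ is convex and nonnegative. Let $\mu$ have density proportional to $e^{-f}$ relative to the law of $w$, and take $z\sim\mu$ from Proposition 1(c). Define $p_t,q_t$ by

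$$\mathbb E[z\mid\operatorname{sign}w=\pm1]=p_t\pm(1+q_t).$$

Our choice of $\sigma$ gives $\mathbb E[w\mid\operatorname{sign}w]=\operatorname{sign}w$. Jensen's inequality therefore yields

$$\tfrac12(p_t^2+q_t^2)\le\tfrac12\mathbb E(z-w)^2\le-\sigma^2\log\mathbb Ee^{-f(w)}-\sigma^2\mathbb Ef(z)\le J_{t-1}-\sigma^2\mathbb Ef(z).$$

Let $f_\pm=f(p_t\pm(1+q_t))$, so that $\frac12(f_++f_-)\le\mathbb Ef(z)<\infty$. Set $c_t=\frac{\sigma^2}2(f_+-f_-)$. For every $s_t\in[-1,1]$, convexity gives

$$J_t=\sigma^2f(v_t)\le\tfrac{\sigma^2}{2}(f_++f_-)+c_ts_t\le J_{t-1}-\tfrac12(p_t^2+q_t^2)+c_ts_t .$$

By induction $J_T$ is finite, which means $J_T=0$ and $\Phi_x(v)\le\sigma B$. Summing over $t$ proves (2).

Finally, $1+q_t=\operatorname{Cov}(z,\operatorname{sign}w)$. This lies in $[0,\sigma]$ by monotonicity and Proposition 1(b), so $|q_t|\le1$. □

---

**Algorithm 1** Low-regret GEQ from a GEQ oracle

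**Require:** a guide with $|q_t|\le1$, and a $(B_0,\rho,R_0)$-oracle $\mathcal A_G$

For $t=1,\dots,T$:

1. Pass $x_t$ to both. Receive $(p_t,q_t,c_t)$ from the guide and a decision $a_t$ from $\mathcal A_G$.
2. Set $u_t=2(p_t+a_t)$.
3. Play the point $\theta_t$ of $[u_t-1,u_t+1]$ nearest to $-16\rho c_t$.
4. Observe $g_t$ and set $s_t=(g_t-u_t)/2$.
5. Pass $s_t$ to the guide and the label $q_ts_t$ to $\mathcal A_G$.

---

**Lemma 2.** *Suppose the guide has error $B$ and cost $J$. On squared losses, Algorithm 1 has error at most $2B+2B_0$ and regret at most $32\rho J+16R_0$.*

*Proof.* Since $g_t=\theta_t-y_t$, we have $|s_t|\le1$, so both inputs in Line 5 are valid. The oracle's gradients are $g_t'=a_t-q_ts_t$. Thus $g_t=u_t+2s_t=2(v_t+g_t')$, which proves the error bound.

The oracle's guarantee gives $\|a\|_2^2\le2\|g'\|_2^2+2\|q\|_2^2\le4\rho\|q\|_2^2+4R_0$. Hence

$$\tfrac12\|u\|_2^2\le4\|p\|_2^2+4\|a\|_2^2\le16\rho(\|p\|_2^2+\|q\|_2^2)+16R_0.$$

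By (1) and (2), the regret is at most

$$32\rho J+16R_0+2\sum_t(\theta_t+16\rho c_t)s_t .$$

If $\theta_t+16\rho c_t<0$, then $\theta_t=u_t+1$, which forces $s_t\ge0$. If $\theta_t+16\rho c_t>0$, then $\theta_t=u_t-1$, which forces $s_t\le0$. So every summand is nonpositive. □

### 2.2 A sharp reduction for known designs

Both lemmas above lose constant factors. We remove these losses by allowing short delays. Throughout, $\varepsilon\in(0,1]$.

**Lemma 3.** *Suppose the design $x$ is known, and let $\sigma^2=1+\varepsilon$. There is a coupling of $w\sim\gamma_\sigma$ with a uniform $\xi\in\{\pm1\}^T$ such that:*

*(i) $\xi_{t+1:T}$ is independent of $(w_{1:t},\xi_{1:t})$ for each $t$;*

*(ii) $\|\mathbb E[w\mid\xi]-\xi\|_x\le3/\varepsilon$ for every value of $\xi$.*

*Proof.* It suffices to treat a single context, since we may use an independent copy of the construction on the rounds of each context.

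Let $W$ be Brownian motion with variance $\sigma^2$ per unit time, and let $w_t=W(t)-W(t-1)$. Put $F_0=0$. Job $t$ starts at time $A_t=\max\{F_{t-1},t-1\}$. It finishes at the first later time $F_t$ at which $|W(F_t)-W(A_t)|=1$. Set $\xi_t=W(F_t)-W(A_t)$. Since $A_{t+1}\ge\max\{F_t,t\}$, the strong Markov property shows that $\xi$ is uniform and that (i) holds.

Negating the increments of $W$ on any fixed collection of jobs and idle periods preserves the law of $W$ and all the times $A_i,F_i$. Therefore these times are independent of $\xi$, and the contribution of idle periods to $W(t)$ has mean zero given $\xi$.

Job $i\le t$ contributes $\xi_i$ to $W(t)$ if $F_i\le t$, and otherwise contributes a number in $[-1,1]$. Later jobs contribute nothing. Hence

$$\Big|\mathbb E[W(t)\mid\xi]-\sum_{i\le t}\xi_i\Big|\le2\sum_{i\le t}\mathbb P(F_i>t).$$

The durations $\tau_i=F_i-A_i$ are i.i.d., and $F_i-i=\max_{1\le j\le i}\sum_{k=j}^i(\tau_k-1)$. This is stochastically at most $X=\sup_{n\ge0}\sum_{k\le n}(\tau_k-1)$. Proposition 2 gives $\mathbb EX\le1/(3\varepsilon)$. The right side above is thus at most $2\sum_{k\ge0}\mathbb P(X>k)\le2(1+\mathbb EX)\le3/\varepsilon$. □

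**Lemma 4.** *Suppose the design is known. There is a guide with error $\sqrt{1+\varepsilon}\,B+3\kappa/\varepsilon$ and cost $(1+\varepsilon)(I(B)+\varepsilon)$, for which*

$$|p_t|+|q_t|\le2\sqrt{\log(4T/\varepsilon)}+7/\varepsilon .$$

*Proof.* Let $\sigma^2=1+\varepsilon$ and $M_0=2\sqrt{\log(4T/\varepsilon)}$, and put

$$E=\{z:\Phi(z)\le\sigma B,\ \|z\|_\infty\le M_0\}.$$

The cube $[-M_0,M_0]^T$ has $\gamma_\sigma$-measure at least $1-\varepsilon/2$. So Proposition 1(d) gives $\log(1/\gamma_\sigma(E))\le I(B)+\varepsilon$.

Take $(w,\xi)$ from Lemma 3, and take $z\sim\gamma_\sigma(\cdot\mid E)$ from Proposition 1(c). By Lemma 3(i), $\mathbb E[z_t-w_t\mid\xi]$ depends only on $\xi_{1:t}$. Write it as $P_t+Q_t\xi_t$, where $P_t,Q_t$ depend only on $\xi_{1:t-1}$. Then

$$\frac12\mathbb E\sum_t(P_t^2+Q_t^2)\le\frac12\mathbb E\|z-w\|_2^2\le\sigma^2(I(B)+\varepsilon).\tag{3}$$

The path $V_t=P_t+(1+Q_t)\xi_t$ satisfies $V=\mathbb E[z\mid\xi]+(\xi-\mathbb E[w\mid\xi])$. The first term lies in the convex set $E$. Lemma 3(ii) thus gives $\Phi(V)\le\sigma B+3\kappa/\varepsilon$. It also gives $|\mathbb E[w_t\mid\xi]|\le1+6/\varepsilon$, and hence $|P_t|+|Q_t|\le M_0+7/\varepsilon$.

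Now let $\mathbb E_s$ denote expectation over independent signs $\xi_t$ with means $s_t$. Set $p_t=\mathbb E_sP_t$ and $q_t=\mathbb E_sQ_t$, which depend only on $s_{1:t-1}$. Then $v=\mathbb E_sV$, so the bounds on $\Phi(v)$ and $|p_t|+|q_t|$ follow by convexity.

The function $G(s)=\frac12\mathbb E_s\sum_t(P_t^2+Q_t^2)$ is affine in each coordinate. Set

$$c_t=G(s_{1:t-1},1,0,\dots,0)-G(s_{1:t-1},0,0,\dots,0).$$

Jensen's inequality and telescoping give $\frac12\sum_t(p_t^2+q_t^2)\le G(s)=G(0)+\sum_tc_ts_t$. Finally, (3) bounds $G(0)$. □

The next algorithm follows a guide with almost no loss in cost. For each context it records the difference between its own cumulative gradient and the guide's, and it repays that difference slowly.

---

**Algorithm 2** Low-regret GEQ from a guide

**Require:** a guide, $\beta$ and $\varepsilon$

Set $\nu=\varepsilon/(9\beta^2)$, $\lambda=\varepsilon\nu/6$, and $e(\cdot)=0$ on $\mathcal X$. For $t=1,\dots,T$:

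1. Pass $x_t$ to the guide and receive $(p,q,c)$. Write $e=e(x_t)$, and set $u=p-\lambda e$.
2. Set $\theta^-=\min\{u-1,(u-1)/\beta\}$ and $\theta^+=\max\{u+1,(u+1)/\beta\}$.
3. Define $r(\theta)=|\theta-u|+(\beta-1)|\theta|$ and
$$H(\theta)=\theta(1+r(\theta))+(1+\varepsilon)c+\nu(1-\lambda)e\cdot(r(\theta)-q).$$
4. If $H(\theta^+)\le0$, play $\theta_t=\theta^+$. Otherwise, if $H(\theta^-)\ge0$, play $\theta_t=\theta^-$. Otherwise, play the smallest root of $H$ in $[\theta^-,\theta^+]$.
5. Observe $g_t$, and pass $s_t=(g_t-u)/(1+r(\theta_t))$ to the guide.
6. Update $e(x_t)\leftarrow e+g_t-v_t$.

---

**Lemma 5.** *Suppose the guide has error $B$ and cost $J$, and $|p_t|+|q_t|\le M$ with $M\ge1$. On losses in $\mathcal L_\beta$, Algorithm 2 has error at most $B+270\kappa\beta^4M/\varepsilon^2$ and regret at most $(1+\varepsilon)J$.*

*Proof.* Fix a round and drop its index. Every loss in $\mathcal L_\beta$ satisfies

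$$\min\{\theta,\beta\theta\}-1\le\ell'(\theta)\le\max\{\theta,\beta\theta\}+1.\tag{4}$$

Thus $|g-u|\le1+r$ and $|s|\le1$. By (4), playing $\theta^+$ forces $s\ge0$, and playing $\theta^-$ forces $s\le0$. In the third case of Line 4, a root exists by continuity. So in all cases

$$H(\theta)s\le0.\tag{5}$$

*Regret.* The updated record is $e'=(1-\lambda)e+(r-q)s$. Write $m=\theta-u$. Using (1), $s^2\le1$ and $(1-\lambda)^2\le1-\lambda$, we get

$$\ell(\theta)-\ell(0)+\tfrac\nu2(e'^2-e^2)-(1+\varepsilon)\big[\tfrac12(p^2+q^2)-cs\big]\le H(\theta)s+\tfrac12\Delta,\tag{6}$$

where

$$\Delta=u^2-m^2-(1+\varepsilon)(p^2+q^2)+\nu(r-q)^2-\nu\lambda e^2 .$$

Since $r\le\beta|m|+\beta|u|$, we have $\nu(r-q)^2\le\frac\varepsilon3(m^2+u^2+q^2)$. Also $u^2\le(1+\frac\varepsilon3)p^2+(1+\frac3\varepsilon)\lambda^2e^2$. Because $(1+\frac\varepsilon3)^2\le1+\varepsilon$ and $(1+\frac\varepsilon3)(1+\frac3\varepsilon)\le\frac6\varepsilon$,

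$$\Delta\le(1+\tfrac\varepsilon3)u^2-(1+\varepsilon)p^2-\nu\lambda e^2\le(6\lambda/\varepsilon-\nu)\lambda e^2=0 .$$

With (5), this makes the right side of (6) nonpositive. Sum (6) over rounds. The squared records telescope to a nonnegative number, and (2) bounds the sum of the bracketed terms by $J$. The regret is therefore at most $(1+\varepsilon)J$.

*Error.* For $\theta\in[\theta^-,\theta^+]$, inequality (4) gives

$$\min\{\beta u,u/\beta\}-\beta-1\le g\le\max\{\beta u,u/\beta\}+\beta+1.$$

So $g=\zeta u+d$ for some $\zeta\in[1/\beta,\beta]$ and $|d|\le\beta+1$. Then $e'=(1-\zeta\lambda)e+(\zeta p+d-v)$. Since $\zeta\lambda\le1$ and $|v|\le M+1$,

$$|e'|\le(1-\lambda/\beta)|e|+5\beta M .$$

By induction, every record has magnitude at most $5\beta^2M/\lambda=270\beta^4M/\varepsilon^2$. The records are exactly the partial sums that define $\|g-v\|_x$. The claim follows from $\Phi_x(g)\le\Phi_x(v)+\kappa\|g-v\|_x$. □

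### 2.3 Reducing Gaussian small ball bounds to low-regret GEQ

In the converse direction, an algorithm with small regret steers Gaussian noise into a small ball using little energy. The ball must then have large measure.

**Lemma 6.** *Let $(\mathcal H_t)$ be a filtration. Suppose $\theta_t$ is $\mathcal H_{t-1}$-measurable, and $w_t\sim\mathcal N(0,\sigma^2)$ is $\mathcal H_t$-measurable and independent of $\mathcal H_{t-1}$. If $\mathbb P(\theta+w\in E)\ge1-\eta$ with $\eta\le\frac12$, then*

$$(1-\eta)\log\frac1{\gamma_\sigma(E)}\le\frac{\mathbb E\|\theta\|_2^2}{2\sigma^2}+2\sqrt\eta .$$

*Proof.* Let $\mu$ be the law of $z=\theta+w$. Given $z_{1:t-1}$, the law of $z_t$ is a mixture of the laws $\mathcal N(\theta_t,\sigma^2)$. Convexity and the chain rule give $\mathrm{KL}(\mu\|\gamma_\sigma)\le\mathbb E\|\theta\|_2^2/(2\sigma^2)$.

By data processing, this divergence is at least $\mu(E)\log(1/\gamma_\sigma(E))$ minus the binary entropy of $\mu(E)$. That entropy is at most $2\sqrt\eta$. □

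We will use squared losses whose labels have mean zero given the learner's observations. The regret is $\sum_t(\frac12\theta_t^2-\theta_ty_t)$. If it never exceeds $R<\infty$, then $\theta$ is bounded, and taking expectations gives

$$\tfrac12\mathbb E\|\theta\|_2^2\le R.\tag{7}$$

**Lemma 7.** *Let $L=2\log(32T)$. For every problem, $I(\sqrt L\,B)\le2L\,\mathsf R_1(B)+1$.*

*Proof.* Take an algorithm with error at most $B$ and regret at most $R$. Let $\sigma^2=1/L$, and fix a policy attaining $I(B/\sigma)$.

The adversary draws $w\sim\gamma_\sigma$ and uses labels $y_t=-w_t\mathbf 1\{|w_t|\le1\}$. It chooses $x_t$ by applying the policy to $z_{1:t-1}/\sigma$, where $z=\theta+w$.

With probability at least $1-2Te^{-L/2}=15/16$, we have $\|w\|_\infty\le1$. On this event $z=g$, so $z$ lies in $E=\{z:\Phi_{x(z/\sigma)}(z)\le B\}$. Since $\gamma_\sigma(E)=e^{-I(B/\sigma)}$, Lemma 6 and (7) give $\frac{15}{16}I(B/\sigma)\le LR+\frac12$. □

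**Lemma 8.** *Suppose the design is known, and let $j=\lceil(8/\varepsilon)\log(4T/\varepsilon)\rceil$. Then*

$$I\big(\sqrt{1+\varepsilon}\,(B+\kappa(j+1))\big)\le(1+\varepsilon)^2\,\mathsf R_1(B)+\varepsilon .$$

*Proof.* First consider one context. Let $W$ be Brownian motion with variance $\sigma^2=1/(1+\varepsilon)$ per unit time, and let $w_t=W(t)-W(t-1)$.

Whenever $W$ has moved by $\pm1$ since the previous such event, or since time $0$, add that sign to a queue. At each integer time $t\ge1$, remove the oldest sign and call it $\xi_t$. Put $\xi_t=0$ if the queue is empty.

The interarrival times $\tau_i$ are i.i.d. Given all of them, the removal schedule is fixed and the signs are independent and fair. So $\mathbb E[\xi_t\mid\xi_{1:t-1}]=0$. Also, $w_t$ is independent of $(w_{1:t-1},\xi_{1:t-1})$.

Let $K(t)$ count arrivals up to time $t$. The queue length after the removal at time $t$ is

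$$Z_t=\max_{0\le n\le t}\big(K(t)-K(t-n)-n\big),$$

and $|W(t)-\sum_{i\le t}\xi_i|\le Z_t+1$.

If $K(t)-K(t-n)\ge n+j+1$, then the $n+j$ interarrival times following the first arrival after $t-n$ sum to at most $n$. They are i.i.d. by the strong Markov property. Proposition 2(a) gives $\mathbb E\tau_1=1+\varepsilon$ and $\mathbb E\tau_1^2\le8$. So for $a=\varepsilon/4$,

$$\mathbb Ee^{-a\tau_1}\le\exp(-a(1+\varepsilon)+4a^2)=e^{-a}.$$

The event therefore has probability at most $e^{an}e^{-a(n+j)}=e^{-aj}$.

Use an independent copy of this construction on the rounds of each context. This preserves the conditional mean and independence properties above. A union bound over at most $T^2$ pairs $(t,n)$ gives

$$\mathbb P(\|w-\xi\|_x>j+1)\le T^2e^{-\varepsilon j/4}\le\varepsilon^2/16 .$$

Now take an algorithm with error at most $B$ and regret at most $R$, and give it the labels $y=-\xi$. Then $g=\theta+\xi$, so $\Phi(\theta+w)\le B+\kappa(j+1)$ with probability at least $1-\varepsilon^2/16$.

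Apply Lemma 6 to the filtration generated by $(w,\xi)$, and use (7). The exponent in the statement is at most

$$\frac{(1+\varepsilon)R+\varepsilon/2}{1-\varepsilon^2/16}\le(1+\varepsilon)^2R+\varepsilon .\qquad\square$$

### 2.4 Optimal regret and the Gaussian exponent

We can now prove the main results. The first allows any seminorms and adversarial contexts.

**Theorem 9.** *Consider squared loss, and let $L=2\log(32T)$. Given a $(B_0,\rho,R_0)$-oracle and $B>0$ with $I(B)<\infty$, Algorithm 1 with the guide of Lemma 1 guarantees on every sequence*

$$\text{error}\le3B+2B_0,\qquad\text{regret}\le51\rho\,I(B)+16R_0 .$$

*Conversely, an algorithm with error at most $B$ and regret at most $R$ is a $(B,1,R)$-oracle, and its existence implies $I(\sqrt L\,B)\le2LR+1$.*

*Proof.* The first part combines Lemmas 1 and 2, using $2\sqrt{\pi/2}\le3$ and $16\pi\le51$. For the second, the regret equals $\frac12(\|g\|_2^2-\|y\|_2^2)$, which gives the oracle property. Lemma 7 gives the remaining inequality. □

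Up to logarithmic factors, then, error $B$ and regret $R\ge1$ are jointly achievable exactly when a $(B,O(1),R)$-oracle exists and $I(B)\le R$.

The oracle condition is automatic for $B\ge2\kappa$, by Section 1.2. It cannot be dropped in general. For $\Phi(g)=\|g\|_1$, the exponent is finite for every $B>0$, yet no algorithm has error below $T$.

As an illustration, take adversarial features in the Euclidean unit ball and the error $\max_t\|S_t\|_2$ of Section 1.2. Doob's inequality gives $I(2\sqrt T)\le\log(4/3)$. Theorem 9 thus turns gradient descent, whose regret can be linear, into an algorithm with error at most $9\sqrt T$ and regret at most $30$, in any dimension.

**Theorem 10.** *There is a universal constant $C$ such that the following holds. Suppose the design is known, and let $\Phi$ be any seminorm, with sensitivity $\kappa$. For $\beta\ge1$, $\varepsilon\in(0,1]$ and $B>0$, put*

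$$B^+=(1+\varepsilon)B+C\kappa\beta^4\varepsilon^{-3}\log T .$$

*Then*

$$\mathsf R_\beta(B^+)\le(1+\varepsilon)I(B)+\varepsilon\qquad\text{and}\qquad I(B^+)\le(1+\varepsilon)\mathsf R_\beta(B)+\varepsilon .$$

*Proof.* Apply the lemmas with $\varepsilon/3$ in place of $\varepsilon$. Lemmas 4 and 5 give the first inequality, since we may take $M=O(\varepsilon^{-1}\sqrt{\log T})$. Lemma 8 gives the second, since $j=O(\varepsilon^{-2}\log T)$, $I$ is nonincreasing, and $\mathsf R_1\le\mathsf R_\beta$. □

Correcting one bias can worsen another, so running several GEQ algorithms together need not preserve their guarantees. Passing through the Gaussian exponent shows that their costs are nevertheless subadditive.

**Theorem 11.** *Fix a known design, $\beta\ge1$ and $\varepsilon\in(0,1]$. For $i=1,\dots,k$, let $\Phi_i$ be a seminorm with sensitivity $\kappa_i$. Suppose that for each $i$, some algorithm guarantees $\Phi_i(g)\le B_i$ with regret at most $R_i$ on squared losses, where $B_i>0$. Then a single algorithm guarantees, on all losses in $\mathcal L_\beta$,*

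$$\Phi_i(g)\le(1+\varepsilon)B_i+C'\kappa_i\beta^4\varepsilon^{-4}\log T\quad\text{for every }i,$$

*with regret at most $(1+\varepsilon)\sum_iR_i+k\varepsilon$. Here $C'$ is a universal constant.*

*Proof.* Let $\delta=C\beta^4\varepsilon^{-3}\log T$ and $B_i'=(1+\varepsilon)B_i+\kappa_i\delta/\varepsilon$. By Theorem 10 for squared loss, the exponent of $\Phi_i$ satisfies $I_i(B_i')\le(1+\varepsilon)R_i+\varepsilon$.

The seminorm $\Phi=\max_i\Phi_i/B_i'$ has sensitivity at most $\varepsilon/\delta$. By Proposition 1(d), its exponent satisfies $I(1)\le\sum_iI_i(B_i')$.

The algorithm behind Theorem 10 therefore guarantees $\Phi(g)\le1+2\varepsilon$, with regret at most $(1+\varepsilon)^2\sum_iR_i+3k\varepsilon$. Replace $\varepsilon$ by $\varepsilon/4$. □

### 2.5 Optimal rates from small ball estimates

Theorem 10 converts known small ball estimates into optimal regret rates. We give three examples.

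**Proposition 3.** *As $r\to0$, the quantity $\log(1/\mathbb P(X\le r))$ is:*

*(a) $\Theta(r^{-2}\log^3(1/r))$, if $X$ is the supremum norm of the Brownian sheet on $[0,1]^2$ (Bass, 1988; Talagrand, 1994);*

*(b) $\Theta(r^{-2/(1-2\alpha)})$, if $X$ is the $\alpha$-Hölder seminorm of Brownian motion on $[0,1]$ and $0<\alpha<\frac12$ (Baldi and Roynette, 1992);*

*(c) $(1+o(1))\Lambda r^{-2}$, if $X=\sup_{t\le1}\|W(t)\|$ for a norm on $\mathbb R^d$ and Brownian motion $W$ with covariance $\Sigma\succ0$. Here $\Lambda$ is the principal Dirichlet eigenvalue of $-\frac12\operatorname{tr}(\Sigma\nabla^2)$ on the unit ball of the norm (Kac, 1951).*

**Corollary 12.** *Let $T\to\infty$ with $\beta$ and $b$ fixed.*

*(a) (Threshold groups) Let $T=N^3$, let the contexts cycle through $1,\dots,N$, and let $\Phi(g)=\max_{t,j}|\sum_{i\le t:\,x_i\le j}g_i|$. For $\frac13<b<\frac12$,*

$$\mathsf R_\beta(T^b)=\Theta(T^{1-2b}\log^3T).$$

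*(b) (All time windows) Take one context, fix $0<\alpha<\frac12$, and let $\Phi(g)=\max_{0\le i<j\le T}|g_{i+1}+\dots+g_j|/(j-i)^\alpha$. For $0<b<\frac12-\alpha$,*

$$\mathsf R_\beta(T^b)=\Theta\big(T^{1-2b/(1-2\alpha)}\big).$$

*(c) (Any norm) Let the features cycle through fixed vectors $\varphi_1,\dots,\varphi_N\in\mathbb R^d$ with $\Sigma=\frac1N\sum_j\varphi_j\varphi_j^\top\succ0$. Let $\Phi(g)=\max_t\|\sum_{i\le t}\varphi_{x_i}g_i\|$ for a fixed norm. For $0<b<\frac12$,*

$$\mathsf R_\beta(T^b)=(1+o(1))\,\Lambda\,T^{1-2b}.$$

*Proof.* The sensitivities are at most $T^{1/3}$, $2$ and $O(1)$, respectively, so $\kappa\log T=o(T^b)$. By Theorem 10, it suffices to estimate $I(B)$ for constant multiples $B$ of $T^b$. In (c), we let $\varepsilon\to0$ after $T\to\infty$.

Suppose $X,Y,O$ are suprema of absolute values of jointly Gaussian centered variables, with $Y\le X+O$. Proposition 1(d) and finite-dimensional approximation give

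$$\mathbb P(X\le r)\,\mathbb P(O\le r')\le\mathbb P(Y\le r+r').\tag{8}$$

(a) Let $S(i,j)$ be the sum of $w_t$ over the first $i$ cycles and the contexts at most $j$. Then $S/\sqrt T$ is a Brownian sheet sampled at the points $(i/N^2,j/N)$. Each sum in $\Phi(w)$ is a signed sum of at most three values of $S$, so $\max|S|\le\Phi(w)\le3\max|S|$. Proposition 3(a) with $r=B/(3\sqrt T)$ bounds $I(B)$ from above.

For the lower bound, let $O$ be the largest difference between the sheet at a point and at the lower left corner of its grid cell. Dudley's entropy bound gives $\mathbb EO\lesssim\sqrt{(\log N)/N}=o(B/\sqrt T)$. Apply (8) with $X=\max|S|/\sqrt T$, with $Y$ the supremum norm of the sheet, and with $r=r'=B/\sqrt T$. Then use Proposition 3(a) again.

(b) Brownian scaling and Proposition 3(b) give $I(B)\lesssim TB^{-2/(1-2\alpha)}$. Conversely, split time into blocks of length $n=\lceil B^{2/(1-2\alpha)}\rceil$. The event $\Phi(w)\le B$ requires every full block's sum to have magnitude at most $\sqrt n$. These events are independent, and each has probability below $0.7$. Hence $I(B)\ge\lfloor T/n\rfloor\log(1/0.7)$.

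(c) Couple the partial sums of $\varphi_{x_i}w_i$ with a Brownian motion of covariance $\Sigma$, so that they are jointly Gaussian and agree at multiples of $N$. Their largest difference on $[0,T]$ is at most $\log T$ with probability tending to one. Applying (8) in both directions, and then Proposition 3(c), gives $I(B)=(1+o(1))\Lambda T/B^2$. □

## References

A. N. Angelopoulos, M. I. Jordan, and R. J. Tibshirani. *Gradient equilibrium in online learning: Theory and applications.* Journal of Machine Learning Research, 26, 2025.

P. Baldi and B. Roynette. *Some exact equivalents for the Brownian motion in Hölder norm.* Probability Theory and Related Fields, 93, 1992.

R. F. Bass. *Probability estimates for multiparameter Brownian processes.* Annals of Probability, 16, 1988.

M. Boué and P. Dupuis. *A variational representation for certain functionals of Brownian motion.* Annals of Probability, 26, 1998.

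H. J. Brascamp and E. H. Lieb. *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation.* Journal of Functional Analysis, 22, 1976.

N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth. *Worst-case quadratic loss bounds for prediction using linear functions and gradient descent.* IEEE Transactions on Neural Networks, 7, 1996.

T. M. Cover. *Behavior of sequential predictors of binary sequences.* Fourth Prague Conference on Information Theory, 1965.

T. Ding, I. Gibbs, and R. J. Tibshirani. *Calibrated multi-level quantile forecasting.* arXiv:2512.23671, 2025.

H. Föllmer. *An entropy approach to the time reversal of diffusion processes.* In Stochastic Differential Systems, Springer, 1985.

Y. Gui, R. F. Barber, and C. Ma. *The cost of enforcing long-run coverage: A phase transition in online conformal prediction.* arXiv:2611.21542, 2026.

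M. Kac. *On some connections between probability theory and differential and integral equations.* Second Berkeley Symposium on Mathematical Statistics and Probability, 1951.

J. F. C. Kingman. *Some inequalities for the queue GI/G/1.* Biometrika, 49, 1962.

B. W. Lee, N. Haghtalab, M. I. Jordan, and R. J. Tibshirani. *Are regret minimization and gradient equilibrium equivalent problem frameworks?* See also *Blackwell approachability and gradient equilibrium are equivalent*, Conference on Learning Theory, arXiv:2606.27315, 2026.

M. Lifshits and E. Setterqvist. *Energy of taut strings accompanying Wiener process.* Stochastic Processes and their Applications, 125, 2015.

M. Liu. *The price of hard coverage constraints in online conformal prediction.* arXiv:2611.22646, 2026.

H. B. McMahan and F. Orabona. *Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations.* Conference on Learning Theory, 2014.

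A. Prékopa. *On logarithmic concave measures and functions.* Acta Scientiarum Mathematicarum, 34, 1973.

T. Royen. *A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions.* Far East Journal of Theoretical Statistics, 48, 2014.

M. Talagrand. *The small ball problem for the Brownian sheet.* Annals of Probability, 22, 1994.

M. Talagrand. *Transportation cost for Gaussian and other product measures.* Geometric and Functional Analysis, 6, 1996.

V. Vovk, A. Takemura, and G. Shafer. *Defensive forecasting.* Artificial Intelligence and Statistics, 2005.

Z. Zhang and A. Ramdas. *Operationalizing Stein's method for online linear optimization: CLT-based optimal tradeoffs.* arXiv:2602.06545, 2026.
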